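# Learning Near-Optimal Team Policies from Returns Alone in Discounted MPOMDPs with Few States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-free reinforcement learning for a team whose learner sees one noisy return per episode and nothing else. Monte Carlo policy search with PALO bounds guarantees a local optimum, using a neighborhood that is exponential in the horizon. We show that global near-optimality is attainable in polynomial time when the number of hidden states is fixed.

The team acts in a time-invariant multiagent POMDP with at most $n$ states, joint actions $A$, joint observations $\Omega$, and discount $1-1/T$. For fixed, known $n$, our algorithm finds an $\epsilon$-optimal joint policy from $\tilde{\mathcal O}(|A|^{n+4}|\Omega|^{n+7}T^{2n+3}/\epsilon^2)$ returns, in $(|A||\Omega|T/\epsilon)^{\mathcal O(n)}$ arithmetic operations. It needs no observability, mixing or conditioning assumption. For this feedback, the exponents of $|A|$, $|\Omega|$ and $T$ in the sample bound are each optimal up to an additive constant. Even a learner that sees whole trajectories needs $T^{4n/3-\mathcal O(1)}/\epsilon^2$ episodes on some domains with seven joint actions and $\mathcal O(\log T)$ joint observations.

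## 1 Introduction

Consider a team of dissimilar agents that must learn to cooperate in an unknown, partially observable environment. In the team Tiger problem, two agents listen for a tiger behind one of two doors. The environment has two states, but a joint policy must answer a number of observation sequences that is exponential in the horizon.

Ceren, Doshi and He [7] learn in such settings by extending Perkins' Monte Carlo exploring starts for POMDPs (MCES-P) [20]. Their methods compare the empirical values of neighboring policies and stop at a probably approximately locally optimal (PALO) one [13]. They identify the growth of the neighborhood as a basic limit on scalability, and they assess the quality of the local optima by experiment. This leaves a question. *Can comparisons of policy values lead to a global optimum without a cost exponential in the horizon?*

This paper makes two main contributions. First, it answers the question positively for every time-invariant, discounted environment with a fixed number $n$ of states (Proposition 3). The agents' policies react to observations, but the learner never sees an observation or an individual agent's cost. The algorithm fits no transition or observation model. Its sample count and running time are polynomial in the effective horizon $T$.

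Second, we determine the exponents of the sample count (Proposition 5). The table omits a common factor $1/\epsilon^2$, logarithms, and constants depending on $n$. The lower bounds take $n\ge7$, large $T$ and small $\epsilon$.

| Feedback | Episodes | Conditions |
|---|---|---|
| Returns | at most $\lvert A\rvert^{n+4}\lvert\Omega\rvert^{n+7}T^{2n+3}$ | none further |
| Returns | at least $\lvert A\rvert^{n-2}T^{2n-8}$ | $\lvert A\rvert\ge4$, $\lvert\Omega\rvert\ge C_n\log^4T$ |
| Returns | at least $\lvert\Omega\rvert^{n-5}$ | $\lvert A\rvert\ge n$, $\lvert\Omega\rvert\ge24$ |
| Trajectories | at least $T^{4n/3-9}$ | $\lvert A\rvert\ge7$, $\lvert\Omega\rvert\ge C_n\log T$ |

When $|\Omega|$ is polylogarithmic in $T$ and the second row applies, the minimax cost of learning from returns is therefore $(|A|T^2)^{n\pm\mathcal O(1)}/\epsilon^2$, up to logarithms.

## 2 Background on RL for POMDPs

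A POMDP has $n$ states, an initial distribution $\mu$, transitions $P(s'\mid s,a)$, observation probabilities $O(o\mid s',a)$, and rewards $R(s,a)\in[0,1]$. None of these depends on time. After each reward, the episode ends with probability $1/T$, where $T\ge2$ is an integer. This is discounting by $\gamma=1-1/T$. Unlike [7], we do not also truncate at a fixed horizon.

A policy $\pi$ maps observation sequences to actions. Its value $V(\pi)\in[0,1]$ is the expected total reward divided by $T$. A policy is $\epsilon$-optimal if $V(\pi)\ge V^*-\epsilon$, where $V^*=\sup_\pi V(\pi)$. A PALO guarantee compares $\pi$ only with policies that differ from it at one observation sequence.

Distributions are row vectors and value functions are column vectors. Define
$$B_{a,o}(s,s')=\gamma P(s'\mid s,a)\,O(o\mid s',a).$$
For $w=(a_1,o_1,\dots,a_t,o_t)$, let $B_w=B_{a_1,o_1}\cdots B_{a_t,o_t}$. Let $\pi[t]$ be the set of length-$t$ histories whose actions follow $\pi$. The matrix $\sum_{w\in\pi[t]}B_w$ is substochastic.

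Fix a default action $a_0$, and let $\pi_0$ always play it. Let $u^\pi\in[-1,1]^n$ list, for each starting state, the value of $\pi$ minus that of $\pi_0$. Let $y_a$ be this vector for the policy that plays $a$ once and then follows $\pi_0$. If $\pi$ starts with $a$ and continues with $\pi_o$ after observing $o$, then
$$u^\pi=y_a+\sum_o B_{a,o}u^{\pi_o}. \tag{1}$$
A policy has *depth $L$* if it plays only $a_0$ after its first $L$ steps. For such a policy,
$$u^\pi=\sum_{t<L}\ \sum_{w\in\pi[t]}B_w\,y_{\pi(w)}. \tag{2}$$
We take $L=\lceil T\ln(4/\epsilon)\rceil$, so some depth-$L$ policy is $\epsilon/4$-optimal.

Each number $\mu B_wy_a$ is the gain from changing a suitable policy at one observation sequence. It is thus a quantity of the kind that MCES-P estimates.

## 3 Related Work

The standard exponential lower bounds for learning POMDPs use dynamics that change with time, or a number of states that grows with the horizon [16, 17]. Polynomial sample bounds are known for revealing POMDPs [16, 19] and for stable predictive state representations [8]. These methods read trajectories, depend on a conditioning parameter, and come with no polynomial running time. Golowich, Moitra and Rohatgi [12] obtain quasipolynomial time under an observability assumption. We know of no earlier polynomial guarantee for learning arbitrary fixed-state POMDPs from returns alone.

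Short tests span the predictions of a finite-state system [18]. With noise, one must also bound the coefficients. Our bound uses Bochi's pigeonhole argument for matrix products [5]. It also needs a version, for sums over observation branches, of the uniform product bound conjectured by Epperlein and Wirth [10] and recently established by Colbrook and Stepaniants [9]. We prove the version we use.

Other ingredients have the following sources.

- Optimism with a volume argument for Bellman errors follows Jiang et al. [15].
- Barycentric spanners are due to Awerbuch and Kleinberg [4]. Even-Dar, Kakade and Mansour [11] used them to plan in known POMDPs.
- Our planner adapts incremental pruning [6].
- Compressing observations by random signs is familiar from distributed inference [1].
- The table we estimate is a Hankel matrix, as in automata learning [3] and spectral learning [14].

## 4 Heterogeneous Teams

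A multiagent POMDP (MPOMDP) with $Z$ agents has joint actions $A=\prod_iA_i$ and joint observations $\Omega=\prod_i\Omega_i$. Agents share their observations while executing a policy [2]. As in [7], the team reward is
$$R(s,a)=\sum_iR_i(s,a_i)+R_G(s,a),$$
rescaled to $[0,1]$. The local terms $R_i$ may differ arbitrarily. The learner knows $A$, $\Omega$, $T$, and a bound $n$ on the number of states. By adding unreachable states, we may assume that there are exactly $n$.

We distinguish two kinds of feedback.

- **Returns.** The learner submits a policy $\pi$. It receives a number in $[0,1]$ whose mean, given the past, is $V(\pi)$. The last team reward of the episode is one example. A learner must succeed for every such noise distribution, including a single Bernoulli bit.
- **Trajectories.** The learner controls the episode and sees all its observations and rewards.

Trajectory feedback can simulate return feedback. Throughout, $c_n$ and $C_n$ are positive constants depending only on $n$. The notation $\tilde{\mathcal O}$ hides such constants and a power $\mathcal O(n)$ of $\log(|A||\Omega|T/(\epsilon\delta))$.

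## 5 Learning from Returns

We first show that a polynomial family of measurements determines all values stably. We then use these measurements to search for a policy. Proofs not given in the text are in the appendix.

### 5.1 Short Tests

Draw a list $\Sigma$ of $24n^2\lceil\log_2(3|A|/\delta)\rceil$ independent uniform sign vectors $\sigma\in\{\pm1\}^\Omega$. A *letter* is a matrix
$$X_{a,\sigma}=\sum_o\sigma(o)B_{a,o},\qquad a\in A,\ \sigma\in\Sigma .$$
A *test* is a vector $\tau=X_1\cdots X_k\,y_a$ formed from $k<n$ letters. The learner knows the description of each test but not its entries. There are at most $n|A|^n|\Sigma|^{n-1}$ tests, and each satisfies $\|\tau\|_\infty\le1$.

**Proposition 1.** *There is a computable constant $C_n\ge1$ such that, with probability at least $1-\delta/3$, every depth-$L$ policy has a representation*
$$u^\pi=\sum_\tau\alpha_\tau\tau,\qquad \|\alpha\|_1\le\Gamma:=C_n|\Omega|^{(n-1)/2}L^n .$$

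The bound does not involve the probabilities in the model. It holds however rare a transition is, and however similar two states are.

Tests are applied after *probes*, which serve as exploring starts. A probe $p$ runs a finite-state controller for a fixed number $t$ of steps. It assigns a weight $\phi(w)\in[-1,1]$ according to the controller's final node. If the controller executes $\pi$, the probe's vector is
$$x_p=\sum_{w\in\pi[t]}\phi(w)\,\mu B_w,\qquad\|x_p\|_1\le1 .$$
The empty probe has $x_\emptyset=\mu$. The extension $p\cdot ao$ plays $a$ after $p$ and multiplies the weight by the indicator of observing $o$. Its vector is $x_pB_{a,o}$.

**Proposition 2.** *For any probe $p$ and test $\tau$, two returns give an unbiased estimate of $x_p\tau$ that lies in $[-1,1]$.*

*Proof.* Let $\tau=X_1\cdots X_ky_a$. After $p$, play the actions of the letters and multiply the weight by the signs of the observations. This gives a probe with vector $x_pX_1\cdots X_k$ and some weight $\phi$.

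Draw $\vartheta$ uniformly from $[-1,1]$. Let $\pi^+$ follow this probe and then play $a$ if $\phi(w)>\vartheta$, and $a_0$ otherwise. Let $\pi^-$ make the opposite choice. Both then follow $\pi_0$. We have
$$V(\pi^+)-V(\pi^-)=\sum_w\operatorname{sgn}(\phi(w)-\vartheta)\,\mu B_wy_a ,$$
and the sign has mean $\phi(w)$. ∎

### 5.2 Optimistic Joint Policy Search

Set
$$\kappa=2(n+1)4^n,\qquad M=|A|(1+n+n|\Omega|),\qquad \eta=\frac{\epsilon}{32nLM},$$
$$\xi=\frac{\eta}{24\kappa|\Omega|^2},\qquad \zeta=\frac{\xi}{\Gamma},\qquad K=1+\Big\lfloor n\log_2\frac{3\kappa\Gamma}{\eta}\Big\rfloor .$$

The algorithm maintains a set $\mathcal P$ of probes. Let $\mathcal P^+$ consist of these probes and all their one-step extensions. Let $H(q,\tau)=x_q\tau$, for $q\in\mathcal P^+$ and all tests $\tau$.

From an estimate $\hat H$, the planner of Section 6 selects tests $\tau_1,\dots,\tau_r$ with $r\le n$. It returns a depth-$L$ policy as a controller with layers $0,\dots,L$. Each node $e$ carries a label $\lambda_e\in\mathbb R^r$, which is zero in layer $L$. Each earlier node has an action $a_e$ and a successor $e_o$ for every observation $o$. The label stands for a guessed value vector $z_e$, which has a Bellman residual $d_e$:
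$$z_e=\sum_j\lambda_{e,j}\tau_j,\qquad d_e=z_e-y_{a_e}-\sum_oB_{a_e,o}z_{e_o}.$$

The learner cannot compute $d_e$. However, $d_e$ is a fixed linear function of the known vector
$$b_e=\mathbf 1_{a_e}\otimes\big(1,\lambda_e,(\lambda_{e_o})_o\big),$$
where $\mathbf 1_a$ is the indicator vector of $a$. The dimension of $b_e$ is at most $M$.

We use the following result of [4]. From a finite subset of $\mathbb R^M$, polynomially many arithmetic operations find at most $M$ members that express every member with coefficients in $[-2,2]$.

> **Algorithm 1.**
> 1. Draw $\Sigma$ and set $\mathcal P=\{\emptyset\}$.
> 2. Repeat $K$ times:
>    - Estimate every new entry of $H$ to accuracy $\zeta$, using Proposition 2.
>    - Run the planner and store its policy $\pi$.
>    - In each layer $t<L$, find at most $M$ nodes $e_{t,k}$ and weights $\phi_{t,k}(e)\in[-1,1]$ such that $b_e=2\sum_k\phi_{t,k}(e)\,b_{e_{t,k}}$ for all nodes $e$ of the layer.
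>    - Add to $\mathcal P$ the probes $p_{t,k}$ that run this controller for $t$ steps with weight $\phi_{t,k}$.
> 3. Estimate the values of the stored policies to accuracy $\epsilon/4$ and output the best.

**Proposition 3 (main result).** *Let $\epsilon,\delta\in(0,1/2)$. In any time-invariant MPOMDP with at most $n$ states and discount $1-1/T$, Algorithm 1 outputs an $\epsilon$-optimal policy with probability at least $1-\delta$. It uses*
$$\tilde{\mathcal O}\big(|A|^{n+4}\,|\Omega|^{n+7}\,T^{2n+3}/\epsilon^2\big)$$
*returns and $C_n\big(|A||\Omega|T\log(2/\delta)/\epsilon\big)^{\mathcal O(n)}$ arithmetic operations.*

The large factor $\Gamma$ is paid only once, in the accuracy $\zeta$. The algorithm never propagates estimates through a product of estimated transition operators. Instead, each overly optimistic round exposes a new direction in the $n$-dimensional space of probe vectors.

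## 6 Joint Policy Search Space Pruning

The planner first reduces the possible labels to a polynomial set. It then prunes the ways of joining them.

**Labels.** Apply Gaussian elimination with complete pivoting to $\hat H$. Stop when every residual entry is at most $\kappa\zeta/2$ in absolute value. Let $I$ be the pivot rows and $J=\{\tau_1,\dots,\tau_r\}$ the pivot columns. Define
$$\mathcal C=\big\{\lambda=\hat H_{IJ}^{-1}v:\ v\in(\xi\mathbb Z\cap[-3,3])^r,\ \|\lambda\|_\infty\le2^n\Gamma\big\}.$$
Write $z_\lambda=\sum_j\lambda_j\tau_j$ and $\hat V_\lambda(q)=\sum_j\lambda_j\hat H(q,\tau_j)$.

**Backups.** Let $\rho=8\kappa|\Omega|\xi$, so that $\eta=3|\Omega|\rho$. Distances are in the sup norm. Layer $L$ has the single label $0$. Given layer $t+1$ and an action $a$, consider the vectors
$$\Big(\hat H(p,y_a)+\sum_o\hat V_{\lambda_o}(p\cdot ao)\Big)_{p\in\mathcal P}, \tag{3}$$
where each $\lambda_o$ is a label of layer $t+1$.

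Build these sums one observation at a time. After each addition, retain a maximal subset whose pairwise distances exceed $\rho$. Put $\lambda\in\mathcal C$ in layer $t$ if $(\hat V_\lambda(p))_{p\in\mathcal P}$ is within $2|\Omega|\rho$ of a retained complete sum. One such sum supplies the node's action and successors. The root is the label in layer $0$ that maximizes $\hat V_\lambda(\emptyset)$.

**Proposition 4.** *Suppose that the conclusion of Proposition 1 holds and that $|\hat H-H|\le\zeta$ entrywise. Then $r\le n$, every layer and every retained set has size $\mathcal O(1/\xi)^n$, and:*

1. $\mu z_{\rm root}\ge V^*-V(\pi_0)-3\epsilon/8$.
2. *Every node $e$ before layer $L$ satisfies $\|d_e\|_\infty\le3\kappa\Gamma$, and $|x_pd_e|\le\eta$ for all $p\in\mathcal P$.*

## 7 Three Hard Domains

In place of experiments, we evaluate the bound against three families of domains. All have zero local costs, so the lower bounds do not rely on heterogeneity.

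**Proposition 5.** *Let $n\ge7$, $T\ge C_n$ and $\epsilon\le c_n$. Suppose a learner uses at most $N$ episodes. Suppose it outputs an $\epsilon$-optimal policy with probability at least $2/3$ in every $n$-state MPOMDP with the given $A$, $\Omega$ and $T$.*

*(a) With return feedback, $|A|\ge4$ and $|\Omega|\ge C_n\log^4T$, we have $N\ge c_n|A|^{n-2}T^{2n-8}/\epsilon^2$.*

*(b) With return feedback, $|A|\ge n$ and $|\Omega|\ge24$, we have $N\ge c_n|\Omega|^{n-5}/\epsilon^2$.*

*(c) With trajectory feedback, $|A|\ge7$ and $|\Omega|\ge C_n\log T$, we have $N\ge c_nT^{4n/3-9}/\epsilon^2$.*

In domain (a), progress is rare, and a secret code is needed to recognize it. Without the code, each stage shrinks the reward signal by nearly a factor $T$. In domain (b), the value is a product of secret signs, with one additional state per sign. In domain (c), the observations are independent and uniform under every policy, so recording them does not reveal the code.

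## 8 Concluding Remarks

In discounted, time-invariant MPOMDPs with a fixed number of states, noisy policy values suffice for global near-optimality in polynomial time. The number of states determines the exponent.

The results have several limits. The constants grow quickly with $n$, and we make no claim of practicality. The joint sets $A$ and $\Omega$ grow exponentially with the number of agents, a dependence that Proposition 5 shows to be necessary for return feedback. We prove the exponents of $|A|$ and $T$ optimal together, and that of $|\Omega|$ separately. We do not prove that their full product is necessary. For trajectory feedback with a fixed action set of size at least seven and polylogarithmic $|\Omega|\ge C_n\log T$, the exponent of $T$ remains between $4n/3-\mathcal O(1)$ and $2n+\mathcal O(1)$.

## Appendix A: Proofs of the Upper Bound

### A.1 Proof of Proposition 1

Here $c$ denotes a computable constant depending only on $n$, which may change between occurrences.

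**Random signs.** We first show that, with probability at least $1-\delta/3$, all actions $a$, rows $x$ and columns $y$ satisfy
$$\sum_o|xB_{a,o}y|\le\sqrt{2|\Omega|}\,\max_{\sigma\in\Sigma}|xX_{a,\sigma}y|. \tag{4}$$

For fixed $a$, the vectors $v=(xB_{a,o}y)_o$ lie in the span of the $n$ vectors $O(\cdot\mid s',a)$. Let $g$ list the inner products of a random $\sigma$ with an orthonormal basis of this span. Then $\mathbb E\,gg^\top=I$ and $\mathbb E\|g\|_2^4\le3n^2$.

The average of $24n^2$ independent copies of $gg^\top$ therefore has mean squared Frobenius distance at most $1/8$ from $I$. With probability at least $1/2$, the distance is at most $1/2$. In that case $\max_\sigma\langle\sigma,v\rangle^2\ge\|v\|_2^2/2$ throughout the span. Independent batches, a union bound over $a$, and Cauchy–Schwarz give (4). Assume (4) from now on.

**Two norms.** Let $E$ be the span of all vectors $X_1\cdots X_ky_a$ with $k\ge0$. If $E=\{0\}$, there is nothing to prove. The space $E$ is invariant under the letters. Applying (4) to rows that annihilate $E$ shows that it is invariant under each $B_{a,o}$.

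For $\Lambda\ge1$, let $\mathcal K$ be the closed symmetric convex hull of the generators $\Lambda^{-k}X_1\cdots X_ky_a$. It is the unit ball of a norm $|\cdot|_{\mathcal K}$ on $E$. Each letter has operator norm at most $\Lambda$ in this norm, and at most $1$ in $\|\cdot\|_\infty$.

By John's theorem, each of the two norms is within a factor $\sqrt n$ of a Euclidean norm. Diagonalize the two inner products simultaneously. This gives coordinates on $E$ and weights $\omega_1\ge\dots\ge\omega_{\dim E}>0$ such that

- $\|y\|_\infty$ is within a factor $c$ of $\max_i|y_i|$;
- $|y|_{\mathcal K}$ is within a factor $c$ of $\max_i\omega_i|y_i|$.

The factors do not depend on $\Lambda$. In these coordinates every letter satisfies
$$|X_{ij}|\le c,\qquad |X_{ij}|\,\omega_i/\omega_j\le c\Lambda. \tag{5}$$

**Short generators suffice.** Expand a weighted entry of a product of $n$ letters over index paths $i_0,\dots,i_n$. The weights cannot strictly decrease at all $n$ steps. At a step where they do not, the first bound in (5) applies to the weighted entry. So the product has $\mathcal K$-norm at most $c_0\Lambda^{n-1}$, where $c_0\ge1$ depends only on $n$.

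Choose $\Lambda=2c_0$. Every generator with $k\ge n$ then lies in $\mathcal K/2$. Comparing support functions shows that $\mathcal K$ is the symmetric convex hull of the generators with $k<n$. Hence every $y\in E$ is a combination of tests whose coefficients have $\ell_1$-norm at most $|y|_{\mathcal K}$.

**Long products.** Let $\|F\|=\sum_{ij}|F_{ij}|$ in our coordinates. This norm is submultiplicative. For a family $F=(F_{a,o})$, define
$$\beta(F)=\max_{\pi,\ t\le L}\sum_{w\in\pi[t]}\|F_w\|,\qquad \nu(F)=\max_a\sum_o\|F_{a,o}\|.$$
By Hahn–Banach, each coordinate entry of $B_w$ equals $xB_wy$ for fixed $x,y$ with $\|x\|_1,\|y\|_\infty\le c$. Nonnegativity and substochasticity give $\beta(B)\le b$, for a constant $b$ depending only on $n$.

The identity $F'_w=F_w+\sum_kF'_{w_{<k}}(F'-F)_{w_k}F_{w_{>k}}$ gives
$$\beta(F')\le\beta(F)+L\,\beta(F')\,\nu(F'-F)\,\beta(F).$$
Consequently,
$$L\,\nu(F'-F)\,\beta(F)\le\tfrac12\quad\Longrightarrow\quad\beta(F')\le2\beta(F). \tag{6}$$
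Also, (4) and (5) give
$$\sum_o|(B_{a,o})_{ij}|\le c\sqrt{|\Omega|}\;\omega_j/\omega_i. \tag{7}$$

Let $G=c_1\sqrt{|\Omega|}\,L$, where $c_1$ is large. Split the indices into consecutive groups, cutting wherever $\omega_i/\omega_{i+1}>G$. Form $U$ from $B$ by deleting the entries $(i,j)$ for which $i$ is in an earlier group than $j$. By (7), $\nu(B-U)\le c/(c_1L)$. So (6) gives $\beta(U)\le2b$.

Choose weights $\omega'$ with $\omega'_i/\omega'_{i+1}=\min(G,\omega_i/\omega_{i+1})$, and put $\theta_i=\omega_i/\omega'_i$. Then $\theta$ is nonincreasing and constant on groups. Write $F^\theta_{ij}=F_{ij}\theta_i/\theta_j$.

Products of the matrices $U_{a,o}$ are block lower triangular, so this rescaling increases none of their entries in absolute value. Hence $\beta(U^\theta)\le2b$. For a deleted entry, (7) gives
$$\sum_o|(B^\theta_{a,o})_{ij}|\le c\sqrt{|\Omega|}\;\omega'_j/\omega'_i\le c/(c_1L).$$
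A second use of (6) yields $\beta(B^\theta)\le4b$.

All ratios of the weights $\omega'$ are at most $G^{n-1}$, so $\beta(B^\omega)\le4bG^{n-1}$. Since $|y_a|_{\mathcal K}\le1$, equation (2) gives $|u^\pi|_{\mathcal K}\le cLG^{n-1}\le\Gamma$. ∎

### A.2 Proof of Proposition 4

**Rank.** After $r$ pivots, $\hat H=\mathsf L\mathsf D\mathsf U+\mathsf R$, where

- the entries of $\mathsf L$ and $\mathsf U$ have absolute value at most $1$;
- the square submatrices $\mathsf L_I$ and $\mathsf U_J$ are unit triangular;
- $\mathsf D$ is diagonal, with entries exceeding $\kappa\zeta/2$ in absolute value;
- $\mathsf R$ vanishes on the rows $I$ and the columns $J$.

The inverses of $\mathsf L_I$ and $\mathsf U_J$ have $\infty$-operator norm at most $2^{r-1}$. Thus
$$\|\hat H_{IJ}^{-1}\|_\infty<\frac{4^{r-1}}{(n+1)4^n\zeta}. \tag{8}$$
If $r$ reached $n+1$, then (8) and $\|H_{IJ}-\hat H_{IJ}\|_\infty\le(n+1)\zeta$ would make $H_{IJ}$ invertible. But $H$ has rank at most $n$. So $r\le n$, and $|\mathcal C|\le(1+6/\xi)^n$.

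**Accuracy of labels.** For $\lambda=\hat H_{IJ}^{-1}v$, we have $\hat V_\lambda=\mathsf L\mathsf L_I^{-1}v$. Hence all $\lambda\in\mathcal C$ and $q\in\mathcal P^+$ satisfy
$$|\hat V_\lambda(q)|\le\kappa,\qquad\|z_\lambda\|_\infty\le\kappa\Gamma,\qquad|\hat V_\lambda(q)-x_qz_\lambda|\le\kappa\xi. \tag{9}$$

Every depth-$L$ policy has a label $\lambda(\pi)\in\mathcal C$ with
$$|\hat V_{\lambda(\pi)}(q)-x_qu^\pi|\le\kappa\xi\qquad(q\in\mathcal P^+). \tag{10}$$
To see this, take $\alpha$ from Proposition 1. The vector $\hat H\alpha$ is within $\xi$ of $(x_qu^\pi)_q$. Put $\lambda^\circ=\mathsf U_J^{-1}\mathsf U\alpha$. Then
$$\|\lambda^\circ\|_\infty\le2^{n-1}\Gamma,\qquad \hat V_{\lambda^\circ}=\hat H\alpha-\mathsf R\alpha,\qquad\|\mathsf R\alpha\|_\infty\le\kappa\xi/2 .$$
Round $\hat H_{IJ}\lambda^\circ=(\hat H\alpha)_I\in[-2,2]^r$ to the grid. By (8), the label moves by at most $\Gamma$ in each coordinate, so it lands in $\mathcal C$. Its estimated values move by at most $n2^{n-1}\xi$. Adding the three errors proves (10). We choose $\lambda(\pi_0)=0$.

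**Size of the retained sets.** By (9), each partial sum in (3) is within $\zeta+\kappa|\Omega|\xi\le\rho/4$ of the subspace $\{(x_pz)_{p\in\mathcal P}:z\in\mathbb R^n\}$. Its norm is at most $2+\kappa|\Omega|$. A $\rho$-separated set of such sums gives a $\rho/2$-separated set in this subspace. Comparing volumes bounds its size by $\mathcal O(1/\xi)^n$.

**Optimism.** Every complete sum (3) is within $|\Omega|\rho$ of a retained one. We show by backward induction that layer $t$ contains $\lambda(\pi)$ for every policy $\pi$ of depth $L-t$. This holds at $t=L$.

For the inductive step, form (3) from the first action of $\pi$ and the labels $\lambda(\pi_o)$. By (1) and (10), this sum differs from $\hat V_{\lambda(\pi)}$ on $\mathcal P$ by at most $\zeta+(|\Omega|+1)\kappa\xi\le\rho$. So $\lambda(\pi)$ is admitted.

Apply this to an $\epsilon/4$-optimal depth-$L$ policy. By (9), (10) and the choice of the root,
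$$\mu z_{\rm root}\ge V^*-V(\pi_0)-\epsilon/4-2\kappa\xi .$$
Since $2\kappa\xi\le\epsilon/8$, item 1 follows.

**Residuals.** The admission rule and (9) give $|x_pd_e|\le2|\Omega|\rho+\rho=\eta$. Substochasticity and (9) give $\|d_e\|_\infty\le2\kappa\Gamma+1\le3\kappa\Gamma$. ∎

### A.3 Proof of Proposition 3

Each estimate uses fresh returns. By Hoeffding's inequality for martingales, $\tilde{\mathcal O}(\zeta^{-2})$ returns per entry make all entries accurate with probability $1-\delta/3$. The same reasoning covers step 3. Assume these two events and the conclusion of Proposition 1.

Call a round *bad* if its policy $\pi$ has $V(\pi)<V^*-\epsilon/2$. Let $e(w)$ be the node reached by the history $w$. Telescoping the residuals, and using the linear dependence of $d_e$ on $b_e$, gives
$$\mu z_{\rm root}-\mu u^\pi=\sum_{t<L}\sum_{w\in\pi[t]}\mu B_w\,d_{e(w)}=2\sum_{t,k}x_{p_{t,k}}\,d_{e_{t,k}} .$$
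In a bad round, the left side exceeds $\epsilon/8$ by Proposition 4. So some new probe vector $x$ and some residual $d$ satisfy
$$|xd|>\frac{\epsilon}{16LM}=2n\eta .$$

Consider the vectors $x_p$ for $p\in\mathcal P$, together with the coordinate vectors scaled by $\eta/(3\kappa\Gamma)$. Let $\Phi$ be the largest absolute determinant of $n$ of these vectors. At all times,
$$\big(\eta/(3\kappa\Gamma)\big)^n\le\Phi\le1 .$$
Take a maximizing basis $x_1,\dots,x_n$ from the start of a bad round, and write $x=\sum_ic_ix_i$. Proposition 4 gives $|x_id|\le\eta$ for each $i$. So some $|c_i|>2$, and replacing $x_i$ by $x$ more than doubles $\Phi$.

Therefore fewer than $K$ rounds are bad. Some stored policy is $\epsilon/2$-optimal, and the output is $\epsilon$-optimal.

The final table has at most $(1+KLM)(1+|A||\Omega|)=\tilde{\mathcal O}(|A|^2|\Omega|^2T)$ rows and $\tilde{\mathcal O}(|A|^n)$ columns. Moreover,
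$$\zeta^{-2}=\tilde{\mathcal O}\big(|A|^2|\Omega|^{n+5}T^{2n+2}/\epsilon^2\big).$$
The product of these three quantities is the stated sample bound.

All computation is polynomial in the sample count, the table size and $\xi^{-n}$. A run that violates the size bounds of Proposition 4 can be aborted, since this happens only on a failure event. ∎

## Appendix B: Proof of Proposition 5

### B.1 A Common Reduction

Each domain has a random secret $\theta$ and a parameter $\Delta\le1/4$. Its values have the form $V_\theta(\pi)=\frac12+\Delta g_\theta(\pi)$, where $|g_\theta|\le1$. When $\Delta=0$, the law of the feedback does not depend on $\theta$. We call this the null law.

We will find $g_0\ge c_n$ and $Q\le g_0^2/12$ such that:

1. For every $\theta$, some policy has $g_\theta(\pi)\ge g_0$.
2. For every fixed policy, $\mathbb E_\theta\,g_\theta(\pi)^2\le Q$.
3. For every fixed way of running an episode, the KL divergence of the null feedback law from its law under $\theta$ has mean at most $3\Delta^2Q$.

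For return feedback we use a Bernoulli bit. Property 3 then follows from property 2, because
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+x)\big)\le3x^2\qquad(|x|\le\tfrac14). \tag{11}$$

Set $\Delta=2\epsilon/g_0$. An $\epsilon$-optimal policy must have $g_\theta\ge g_0/2$. Under the null law, the learner's output is independent of $\theta$. It therefore meets this condition with probability at most $4Q/g_0^2\le1/3$. The chain rule and Pinsker's inequality give $\frac23\le\frac13+\sqrt{3N\Delta^2Q/2}$. Hence
$$N\ge\frac{g_0^2}{54\,\epsilon^2Q}. \tag{12}$$

All three domains use $2h$ observations $(j,b)\in[h]\times\{\pm1\}$, where $h=\lfloor|\Omega|/2\rfloor$. A *random code* is a function $\chi(j,b)=z_jb$, where the $z_j$ are independent uniform signs. Observations are uniform unless stated otherwise. In what follows, reaching a state means reaching it before the episode ends.

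### B.2 Domain (a)

**Construction.** Let $m=n-3$. The states are the stages $0,\dots,m$, an absorbing goal, and an absorbing dead state. The process starts in stage $0$. The reward is $\frac12+\Delta$ at the goal and $\frac12$ elsewhere. Thus $g_\theta$ is the probability of reaching the goal.

There are two listening actions $\ell_0,\ell_1$, and two further disjoint action classes $A^0,A^1$ of size $k=\lfloor(|A|-2)/2\rfloor\ge|A|/5$. Indices on listening actions and classes are read modulo $2$. The secret consists of a random code $\chi$ and independent uniform keys $\alpha_i\in A^i$, for $0\le i\le m$.

Put $\nu=\lceil2\log_2T\rceil$ and $p=\nu/T$. In stage $i$:

- The key $\alpha_i$ advances one stage with probability $p$, and otherwise stays. The last key $\alpha_m$ moves to the goal surely.
- The action $\ell_i$ stays.
- The action $\ell_{i-1}$ is *risky*. It moves to the dead state with probability $1/(2\nu)$. Otherwise it stays and emits a uniform observation from $\{\chi=1\}$.
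- Every other action moves to the dead state.

**Property 1.** In stage $i<m$, repeat the following cycle. Play $\alpha_i$, then play $\ell_i$ for $\nu$ steps. Proceed to the next stage's cycle if all $\nu$ observations have code $1$.

For large $T$, a cycle advances and survives with probability at least $p\gamma^{\nu+1}/2\ge p/4$. The probability that it fails to restart in the same stage is at most $p+T^{-2}+(\nu+1)/T\le3p$. So each stage is passed with probability at least $1/12$. After playing $\alpha_m$, we obtain $g_0=12^{-m}/2$.

**Property 2: the keys.** Fix a policy. Let $\bar g_\chi$ be its success probability in the easier domain where every action of $A^i$ is a key for stage $i$.

A successful path in the original domain has the same probability in the easier domain, and it determines all the keys. So $\sum_\alpha g_{\alpha,\chi}\le\bar g_\chi$. This gives
$$\mathbb E_\alpha\,g_{\alpha,\chi}^2\le k^{-(m+1)}\,\bar g_\chi^2. \tag{13}$$

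**Property 2: the code.** On a successful path in the easier domain, the non-listening actions form alternating runs from $A^0$ and $A^1$. Each of the $m$ rare advances must occur at the last action of its run. The action sequence therefore determines the only possible successful state path. It also determines that path's set $I$ of risky steps.

Put $\nu_0=\lceil2\nu m\ln T\rceil$. Successes with $|I|>\nu_0$ have probability at most $T^{-m}$. Successes taking more than $T^2$ steps have probability at most $e^{-T}$. For large $T$, these sum to at most $2p^m$.

Now feed the policy independent uniform observations. Let $\mathcal G$ be the event that its actions admit a successful path with at most $T^2$ steps and $|I|\le\nu_0$. A change of measure gives
$$\bar g_\chi\le2p^m+p^mW_\chi,\qquad W_\chi=\mathbb E\Big[\mathbf 1_{\mathcal G}\prod_{t\in I}\big(1+\chi(o_t)\big)\Big].$$

Express $W_\chi^2$ using two independent histories. Among their selected observations, let $D$ be the total number minus the number of distinct indices $j$. Set $D=0$ unless both histories satisfy $\mathcal G$. An index selected $r\ge1$ times contributes at most $2^{r-1}$ after averaging over $z_j$. Hence $\mathbb E_\chi W_\chi^2\le\mathbb E\,2^D$.

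The selection is adaptive, so we bound it by enumerating the possibilities. For each history, draw the observations following each listening action from a separate independent tape. The risky steps of one stage occupy an interval among the first $T^2$ cells of one tape. There are therefore at most $T^u$ possible selections for the two histories, where $u=12(m+1)$.

A fixed selection has at most $2\nu_0$ cells. Each cell repeats an earlier index with conditional probability at most $2\nu_0/h$. If $h\ge2^{u+2}\nu_0^2$, the count $D'$ of a fixed selection satisfies
$$\mathbb E\,2^{uD'}\le\big(1+2^u\cdot2\nu_0/h\big)^{2\nu_0}\le e .$$
This condition on $h$ follows from $|\Omega|\ge C_n\log^4T$. Summing over selections and applying Jensen's inequality gives $\mathbb E\,2^D\le(eT^u)^{1/u}\le eT$.

Thus $\mathbb E_\chi\bar g_\chi^2\le14Tp^{2m}$. By (13), we may take $Q=14Tp^{2m}k^{-(m+1)}$. Equation (12) gives
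$$N\ge\frac{c_n|A|^{n-2}\,T^{2n-7}}{\epsilon^2\log^{2m}T},$$
which implies (a). ∎

### B.3 Domain (b)

**Construction.** Let $m=n-5$. There are ordinary states $s=1,\dots,m+3$, with reward $\frac12$. There are also absorbing states *win* and *lose*, with rewards $\frac12+\Delta$ and $\frac12-\Delta$. Thus $g_\theta$ is the probability of reaching win minus that of reaching lose.

On the ordinary states, put $f_j(s)=1/(s+j)$. The functions $1,s,f_0,\dots,f_m$ form a basis. Indeed, a vanishing combination is a rational function whose numerator has degree at most $m+2$ and has $m+3$ roots. Let $\psi_j$ be the column vector for which $x\psi_j$ is the coefficient of $f_j$ in the row vector $x$.

The initial distribution is proportional to $f_0$. Let $\mu_j$ be the distribution proportional to $s+j$. Let $v(s)=s-\bar s$, where $\bar s=(m+4)/2$, so that $v$ sums to zero. The secret consists of independent random codes $\chi_1,\dots,\chi_m$. Fix $\beta>0$, depending only on $n$, small enough to make the following probabilities valid.

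- For $1\le j\le m$, action $a_j$ has
$$P(\cdot\mid s,a_j)=\mu_j+\beta\psi_{j-1}(s)\,v,\qquad O(o\mid s',a_j)=\frac{1+\chi_j(o)f_j(s')}{2h}.$$
- For $b=\pm1$, action *guess $b$* moves to win with probability $(1+b\beta\psi_m(s))/2$, and otherwise to lose.
- Any remaining action duplicates a guess.

**Values.** The functions $\mu_j$, $v$ and $\mu_jf_j$ are affine in $s$. Also $vf_j=1-(j+\bar s)f_j$. Consequently,
$$xB_{a_j,o}\psi_i=-\mathbf 1\{i=j\}\,\frac{\gamma\beta(j+\bar s)}{2h}\,\chi_j(o)\,x\psi_{j-1}.$$
So only histories that begin with $a_1,\dots,a_m$, followed at once by a guess, contribute to $g_\theta$.

Let $b_\pi(o_1,\dots,o_m)$ be that guess, or zero if the policy does anything else. For some $g_0\ge c_n$,
$$g_\theta(\pi)=(-1)^mg_0\;\mathbb E_{o\ {\rm uniform}}\Big[b_\pi(o)\prod_{j=1}^m\chi_j(o_j)\Big].$$
A policy that knows the codes attains $g_0$.

For a fixed policy, the expectation is a combination of $h^m$ orthonormal monomials in the secret signs. Each coefficient has absolute value at most $h^{-m}$. So we may take $Q=g_0^2h^{-m}$, and (12) proves (b). ∎

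### B.4 Domain (c)

**Construction.** Let $m=\lfloor(n-4)/3\rfloor$. The states are

- $r_0,\dots,r_m$, with start $r_0$;
- pairs $(i,\pm1)$, for $0\le i<m$;
- a dead state;
- absorbing states win and lose.

Win pays $1$, lose pays $0$, and all other states pay $\frac12$. The secret is a random code $\chi$. *Entering pair $i$* means moving to $(i,c)$ for a uniform sign $c$, and emitting a uniform observation from $\{\chi=c\}$.

The seven actions are $\mathrm{fill}^b$, $\mathrm{drain}_0^b$ and $\mathrm{drain}_1^b$ for $b=\pm1$, and *cash*. Further actions duplicate cash. Drain subscripts are read modulo $2$.

- At $r_i$ with $i<m$, a fill enters pair $i$ with probability $1/T$, and otherwise stays. At $r_m$, a fill stays.
- At $r_i$, the action $\mathrm{drain}_i^b$ moves to the dead state, while $\mathrm{drain}_{i-1}^b$ stays.
- At $(i,c)$, the action $\mathrm{fill}^c$ re-enters pair $i$. The action $\mathrm{drain}_i^c$ moves to $r_{i+1}$ with probability $1/T$, and otherwise re-enters pair $i$. Other fills and drains move to the dead state.
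- The dead state is unchanged by fills and drains.
- From any state other than win and lose, cash moves to one of those two. It wins with probability $\frac12+\Delta$ from $r_m$, and $\frac12$ from elsewhere.

Here $g_\theta$ is the probability of cashing at $r_m$ and continuing for at least one more step.

**Property 1.** For each $i<m$ in turn, play $T$ fills and then $T$ drains with subscript $i$. Always use the code of the latest observation as the superscript, choosing arbitrarily at the first step. Then cash. This gives
$$g_\theta\ge(1-1/e)^{2m}\gamma^{2mT+1}\ge c_n .$$

**Properties 2 and 3.** The process can equivalently be generated by drawing every observation uniformly, and setting $c=\chi(o)$ whenever a pair is entered. So the history up to the first cash is independent of $\chi$.

Let $Y$ be the conditional probability, given this history and $\chi$, that the first cash is made at $r_m$. Set $Y=0$ if there is no cash. The only informative feedback is the outcome of cashing. By Jensen's inequality and (11), it suffices to show $\mathbb E\,Y^2\le Q$ for every strategy.

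Call a step *lucky* if its action's superscript equals the code of the latest observation. Put $\ell=\lceil4(4m+1)\ln T\rceil$. The assumption on $|\Omega|$ gives $h\ge2\ell$.

Given the history, a window of $\ell$ steps is entirely lucky with probability at most $2^{-d}$, where $d$ counts its distinct observation indices. Each index in a window is new to that window with conditional probability at least $1/2$. So a given window is entirely lucky with probability at most $(3/4)^\ell$. The episode length is independent of the observations and has mean $T$. Such a window therefore occurs before the first cash with probability at most $T(3/4)^\ell\le T^{-4m}$.

Suppose there is no such window. We count the state paths that are at $r_m$ at the first cash. Given the arrival time at $r_i$, with $i<m$, consider the first subsequent drain with subscript $i$. The path must be in pair $i$ at this step. It would die if it were still at $r_i$, and it cannot have left the pair earlier.

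Its steps in the pair are consecutive and lucky. So there are at most $\ell$ choices for its entry time and at most $\ell$ for its exit time. In total there are at most $\ell^{2m}$ paths. Each requires $2m$ transitions of probability $1/T$, so $Y\le(\ell/T)^{2m}$.

We may therefore take $Q=2(\ell/T)^{4m}$. Since $4m\ge4n/3-8$, equation (12) proves (c). ∎
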